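# A SHORT PROOF OF BOTTOM–UP EFFICIENCY FOR PUBLIC PROJECTS WITH POSITIVE COMPLEMENTARITIES

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of Page's theorem that his algorithm ALGO–BU is efficient among deterministic bottom–up algorithms for public projects with positive complementarities. Call a package a *peak* if it is worth more than each of its strict supersets. We show that every optimizing bottom–up algorithm must evaluate every peak, and that the packages which ALGO–BU has not ruled out are the peaks of a single function consistent with its data. The theorem follows by counting. Page also states the theorem for positive unidirectional complementarities. We show that this statement is false for three or more projects, and we prove it for any number of projects once one kind of redundant evaluation is removed from the algorithm.

## 1 Introduction

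Work on complementary projects draws on three bodies of theory. The first studies the maximizers of supermodular and quasi-supermodular functions (Topkis 1978, Milgrom and Shannon 1994, Danilov 2022). The second asks what partial information reveals about a set function with nonnegative interaction terms (Černý, Bok, Hartman, and Hladík 2020, Černý 2025). The third concerns search when adopted projects cannot be abandoned. Page (1994) calls such a search *bottom–up*. He calls an optimizing bottom–up algorithm *bottom–up efficient* if every other such algorithm needs strictly more evaluations on some value function.

Page's main theorem asserts that his algorithm ALGO–BU is bottom–up efficient for two classes: POS, the functions with positive complementarities, and UNI, those in which every complementarity involves project 1. His proof for POS is preceded by twenty-six claims and corollaries. It uses two auxiliary constructions, the *reduction* and the *minimal reduction*, and it defeats a rival algorithm with a recursively defined sequence of value functions. The proof for UNI is sketched. We know of no proof by another author.[1]

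The main result of this paper is a proof for POS from four short claims. It needs neither the minimal reduction nor the recursion. Two of the claims also recover Page's result that ALGO–BU is bottom–up and optimizing for every class of quasi-supermodular functions. The statement for UNI cannot be proved as it stands, because with three or more projects ALGO–BU sometimes evaluates a package already known to be suboptimal. We prove that deleting evaluations of one explicit kind yields a bottom–up efficient algorithm for UNI.

We owe to Page the model, the reduction, and the idea of trapping a rival in too large a package after it first departs from ALGO–BU. Claims 4.1 and 4.2 below condense arguments from his Section 6, and Claim A.1 is the counterpart of his Claim A.5. The savings come from a lower bound which holds for all optimizing bottom–up algorithms (Claim 3.1) and from one application of inclusion–exclusion. No result of his is assumed.

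Section 2 sets out the problem. Section 3 defines bottom–up efficiency and proves the lower bound. Section 4 describes ALGO–BU and states the efficiency results, which are proved in the appendix. Section 5 compares the two proofs.

[1] A journal version (Page 1997) uses the term *appending* for bottom–up. We have had access only to its abstract. All comparisons, claim numbers, and corrections here refer to the 1994 working paper.

## 2 The Multiple Public Projects Problem

### 2.1 Preliminaries

The set of **projects** is $N=\{1,\dots,n\}$, and a **package** is a subset of $N$. The symbol $\subset$ denotes strict inclusion. A **value function** $V$ assigns a real number to each package, with $V(\emptyset)=0$.

Let $u_I(X)=1$ if $I\subseteq X$, and let $u_I(X)=0$ otherwise. Every value function has a unique expansion

$$V=\sum_{I\subseteq N}\beta_{V,I}\,u_I,\qquad \beta_{V,\emptyset}=0 .$$

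The $\beta_{V,I}$ are its **decomposition basis coefficients**. In game theory, the $u_I$ are the unanimity games (Shapley 1953) and the coefficients are the dividends (Harsanyi 1963).

*A package $P$ is a* **peak** *of $V$ if $V(P)>V(Y)$ for all $Y\supset P$.*

Among the maximizers of $V$ over the supersets of a package $X$, choose one which is maximal under inclusion. It is a peak, and we call it a **highest peak of $V$ above $X$**.

### 2.2 Positive and Positive Unidirectional Complementarities

Fix $\theta\in(0,\infty]$ and a real number $c$ with $0<c\le\theta$.[2]

$$\mathbf{POS}=\{V:\ \beta_{V,I}\ge-\theta \text{ if } |I|=1,\ \ \beta_{V,I}\ge 0 \text{ if } |I|\ge2\}$$

$$\mathbf{UNI}=\{V\in \mathrm{POS}:\ \beta_{V,I}=0 \text{ if } |I|\ge 2 \text{ and } 1\notin I\}$$

The class **QSM** of quasi-supermodular functions consists of the value functions which satisfy

$$V(X\cap Y)\le V(Y)\ \Rightarrow\ V(X)\le V(X\cup Y)\qquad\forall\,X,Y\subseteq N, \tag{1}$$

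together with the same implication for strict inequalities. We have $u_I(X)+u_I(Y)\le u_I(X\cap Y)+u_I(X\cup Y)$, with equality when $|I|=1$. Therefore UNI $\subseteq$ POS $\subseteq$ QSM.

[2] Page's definitions let $\theta$ depend on $V$, which amounts to $\theta=\infty$. His appendix treats $\theta$ as a known constant. Our proofs cover both readings.

## 3 Bottom–Up Efficiency

The actual value function $\vartheta$ is an unknown member of a known class $G$. An **algorithm** $A$ starts from $T_0=\emptyset$, whose value is known, and evaluates nonempty packages $T_1,T_2,\dots$ Each choice, including the choice to stop, is determined by the packages and values seen so far. The number of evaluations is $num(A,\vartheta)$. Two algorithms are **equivalent** if they evaluate the same sequence for every $\vartheta\in G$.

*The* **best package** *$B_m$ is the most valuable of $T_0,\dots,T_m$, with ties going to the latest.*

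*$A$ is* **optimizing** *if, for every $\vartheta\in G$, it stops and its final best package maximizes $\vartheta$.*[3]

*$A$ is* **bottom–up** *if $B_m\subseteq T_{m+1}$ at every evaluation, for every $\vartheta\in G$.*

*$A$ is* **bottom–up efficient** *for $G$ if it is optimizing and bottom–up, and for every optimizing bottom–up $A'$ not equivalent to $A$ there is a $V\in G$ with $num(A,V)<num(A',V)$.*

The best packages of a bottom–up algorithm increase under inclusion. A package which is best at some point is therefore contained in all later evaluations and in the final best package.

Call a nonempty package $K$ **admissible** for $G$ if $V+Mu_K\in G$ whenever $V\in G$ and $M>0$. Every nonempty package is admissible for POS. Singletons and packages containing project 1 are admissible for UNI. Say that $M$ is **large** for $V$ if $M>\max V-\min V$. In that case $V+Mu_K$ ranks every superset of $K$ strictly above every other package.

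Claim 3.1 implies that an admissible peak must be evaluated, and must be evaluated before its strict supersets.

**Claim 3.1** *Let $A$ be optimizing and bottom–up for $G$, let $V\in G$, and let $K$ be admissible. Applied to $V$, $A$ evaluates some superset of $K$. If $Z$ is the first of these and $P$ is a peak of $V$ with $K\subseteq P\subseteq Z$, then $Z=P$. In particular, if $K$ is a peak of $V$, then $Z=K$.*

pf: Apply $A$ to $V'=V+Mu_K$ with $M$ large. The final best package $R$ maximizes $V'$, so it contains $K$. Let $Z$ be the first superset of $K$ evaluated in this run. Since $V$ and $V'$ differ only on supersets of $K$, $Z$ is also the first superset of $K$ evaluated in the run on $V$.

In the run on $V'$, $Z$ becomes the best package, so $P\subseteq Z\subseteq R$. From $V'(R)\ge V'(P)$ we obtain $V(R)\ge V(P)$. Since $P$ is a peak, $R=P$, and hence $Z=P$. ∎

[3] As in Page's initial record, the empty package is available at no cost. His definition of optimizing is printed with a strict inequality against all packages, including the best one. We read it as a weak inequality which holds when the search ends.

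## 4 ALGO–BU

### 4.1 Dominated Packages

Let $\Gamma$ be a class of value functions.

*The* **strong dominating set** *$SD(X,\Gamma)$ consists of the packages $Y\supset X$ such that $V(W)\le V(Y)$ whenever $V\in\Gamma$ and $X\subseteq W\subseteq Y$.*

*A package $X$ is* **live** *in $\Gamma$ if $SD(X,\Gamma)=\emptyset$.*

Two consequences of the definition are used throughout. A peak of any member of $\Gamma$ is live in $\Gamma$. A package which is live in $\Gamma$ is live in every larger class.

Claim 4.1 states that strong domination never leads out of a live package.

**Claim 4.1** *Let $\Gamma\subseteq$ QSM and let $X$ be live in $\Gamma$. If $S\subseteq X$ and $Y\in SD(S,\Gamma)$, then $Y\subseteq X$. Consequently, an intersection of live packages is live.*

pf: Let $V\in\Gamma$ and $X\subseteq W\subseteq X\cup Y$. Then $S\subseteq W\cap Y\subseteq Y$, so $V(W\cap Y)\le V(Y)$. By (1), $V(W)\le V(W\cup Y)=V(X\cup Y)$. Since $X$ is live, it follows that $X\cup Y=X$.

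If $S$ is an intersection of live packages, any $Y\in SD(S,\Gamma)$ would lie in each of them, which contradicts $Y\supset S$. ∎

### 4.2 ALGO–BU

Let $index(X)=\sum_{i\in X}2^{i-1}$, so that a package has a smaller index than its strict supersets. A search is at **stage** $m$ when it has made exactly $m$ evaluations. Put

$$\Gamma_m=\{V\in G:\ V(T_j)=\vartheta(T_j)\text{ for all } j\le m\},\qquad U_m=T_0\cup\dots\cup T_m .$$

**ALGO–BU** *considers the nonempty packages once each, in order of index. A package considered at stage $m$ is evaluated if it is live in $\Gamma_m$, and is skipped otherwise.*[4]

The classes $\Gamma_m$ shrink as $m$ grows. A package which is live in $\Gamma_m$ is therefore not skipped at stage $m$ or earlier.

**Claim 4.2** *For every $G\subseteq$ QSM, ALGO–BU is optimizing and bottom–up.*

pf: A highest peak of $\vartheta$ above $\emptyset$ maximizes $\vartheta$ and is live at every stage. It either equals $T_0$ or is evaluated, so ALGO–BU is optimizing.

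To prove that $B_m\subseteq T_{m+1}$, we may assume that $B_m\ne\emptyset$. Given $V\in\Gamma_m$, choose a maximizer $S$ of $V$ over the subsets of $B_m$ which is maximal under inclusion. Suppose that $S$ was skipped at stage $j$, and take $Y\in SD(S,\Gamma_j)$. Since $B_m$ was evaluated later, $B_m$ is live in $\Gamma_j$ and $V\in\Gamma_j$. Then $S\subset Y\subseteq B_m$ by Claim 4.1, and $V(Y)\ge V(S)$. This contradicts the choice of $S$.

Thus $S$ is one of $T_0,\dots,T_m$, so $V(S)\le V(B_m)$. As $V$ was arbitrary, $B_m\in SD(\emptyset,\Gamma_m)$. By Claim 4.1, the live package $T_{m+1}$ contains $B_m$. ∎

Claim 4.3 is Page's theorem for positive complementarities (his Claim 6.9).

**Claim 4.3** *For every $n$, ALGO–BU is bottom–up efficient for POS.*

pf: See appendix.

The following example shows what goes wrong for UNI (his Claim 6.10).

**Example:** Let $G=$ UNI, $n\ge3$, and $\vartheta(X)=-c|X|$. Every package is a peak of $\vartheta$, so ALGO–BU evaluates every nonempty package. In particular, it evaluates $\{2,3\}$ after $\{2\}$ and $\{3\}$. Projects 2 and 3 have no complementarity in the absence of project 1, so the value of $\{2,3\}$ is already known to be $-2c$.

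*A package $X$ is* **idle** *at stage $m$ if $1\notin X$ and $X\subseteq U_m$.*

**ALGO–BU′** *is ALGO–BU with the added rule that idle packages are skipped.*

**Claim 4.4** *(i) For every $n$, ALGO–BU′ is bottom–up efficient for UNI. (ii) ALGO–BU is bottom–up efficient for UNI if and only if $n\le2$.*

pf: See appendix.

[4] We follow Page's verbal description, in which the test uses all values found so far. His formal description evaluates $\{1\}$ without a test. For POS and UNI this changes nothing, since $\{1\}$ is a peak of $-c|X|$. The proof of Claim 4.2 is valid under either convention, because a package which strictly contains a skipped package cannot be $\{1\}$.

## 5 Discussion

The proof for POS is shorter than Page's in two places. First, both proofs need the reductions of all functions in $\Gamma_m$ to agree on live packages. Page obtains this by transferring coefficients to evaluated packages, which produces the minimal reduction. Černý (2025) uses a similar grouping of dividends for games known on an intersection-closed family. Here the agreement is read off from the single identity (2) below.

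Second, Page's adversary changes the value function after each evaluation, and an induction then tracks the rival's progress. Claim 3.1 makes this unnecessary. The rival must evaluate a peak even when its value is poor, so one function of the form $L+Mu_T$ suffices.

Claim 3.1 also shows that the exponential worst case of ALGO–BU, which Page notes, cannot be avoided. On the function $-c|X|$, every optimizing bottom–up algorithm for POS evaluates all $2^n-1$ nonempty packages.

Finally, Page's sketch for UNI asserts that an evaluated package without project 1 always contains a project absent from all earlier evaluations. The package $\{2,3\}$ in our example violates this assertion. ALGO–BU′ enforces it.

# Appendix

## A Proofs of Bottom–Up Efficiency

The first subsection completes the proof for POS. The second treats UNI.

### A.1 Positive Complementarities

Let $G$ be POS or UNI, and fix a stage $m$ in the run of ALGO–BU on $\vartheta\in G$. Call a set $I$ **covered** if $I\subseteq T_j$ for some $j\le m$.

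*The* **reduction** *of $V\in\Gamma_m$ is*

$$\bar V(X)=\sum_{I\subseteq X,\ I\text{ covered}}\beta_{V,I}\ -\ c\,|X\setminus U_m| .$$

The reduction keeps the coefficients of covered sets, assigns $-c$ to uncovered singletons, and assigns zero to all other sets. It therefore belongs to $G$ and agrees with $V$ on $T_0,\dots,T_m$, so $\bar V\in\Gamma_m$. Write $L$ for the reduction of $\vartheta$. Adding a project outside $U_m$ to a package lowers $L$ by exactly $c$.

Claim A.1 states that this one function determines which packages are live.

**Claim A.1** *A package is live in $\Gamma_m$ if and only if it is a peak of $L$.*

pf: Peaks of $L$ are live because $L\in\Gamma_m$. The converse is proved in two parts.

*Part 1: If $X$ is live in $\Gamma_m$, then $\bar V(X)=L(X)$ for all $V\in\Gamma_m$.*

pf of part 1: The covered subsets of $X$ are the sets contained in at least one of $X\cap T_0,\dots,X\cap T_m$. By inclusion–exclusion,

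$$\bar V(X)=\sum_{\emptyset\ne J\subseteq\{0,\dots,m\}}(-1)^{|J|+1}\,V(X_J)\ -\ c\,|X\setminus U_m|,\qquad X_J=X\cap\bigcap_{j\in J}T_j . \tag{2}$$

It suffices to show that each $X_J$ is one of $T_0,\dots,T_m$, since $V$ and $\vartheta$ agree there. This is clear if $X_J=\emptyset$. Otherwise $i=\min J$ is at least 1, and $X_J$ is an intersection of packages live in $\Gamma_{i-1}$. By Claim 4.1, $X_J$ is live in $\Gamma_{i-1}$. As a subset of $T_i$, it was considered no later than $T_i$, so it was evaluated.

*Part 2: If $X$ is live in $\Gamma_m$, then $X$ is a peak of $L$.*

pf of part 2: Let $Y$ be a highest peak of $L$ above $X$. Projects outside $U_m$ lower $L$, so $Y\setminus X\subseteq U_m$. Take any $V\in\Gamma_m$ and any $W$ with $X\subseteq W\subseteq Y$, and let $P$ be a highest peak of $\bar V$ above $W$. Both $P$ and $Y$ are live, so Part 1 gives

$$\bar V(W)\le\bar V(P)=L(P)\le L(Y)=\bar V(Y).$$

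All coefficients of $V-\bar V$ are nonnegative, except possibly those of single projects outside $U_m$. Since $W\subseteq Y$, and both contain the same projects outside $U_m$,

$$(V-\bar V)(W)\le (V-\bar V)(Y).$$

Adding the two inequalities gives $V(W)\le V(Y)$. If $Y\neq X$, this says that $Y\in SD(X,\Gamma_m)$, which is impossible. Hence $X=Y$ is a peak of $L$. ∎

**pf of Claim 4.3:** ALGO–BU is optimizing and bottom–up by Claim 4.2. Let $A$ be an optimizing bottom–up algorithm not equivalent to it. Choose $\vartheta\in$ POS on which their runs differ, and let $T_1,\dots,T_m$ be the longest common initial segment. If ALGO–BU stops there, then $A$ makes more evaluations on $\vartheta$ and we are done. Otherwise ALGO–BU next evaluates some package $T$, and $A$ does something else.

With $L$ the reduction at stage $m$ and $M$ large for $L$, put

$$V^*=L+Mu_T .$$

None of $T_0,\dots,T_m$ contains $T$, since their indices are smaller. Thus $V^*\in\Gamma_m$, and on $V^*$ each algorithm repeats its first $m$ evaluations and its next choice.

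Suppose that on $V^*$ ALGO–BU evaluates $s$ packages after $T$. Since $T$ becomes the best package, all of them contain $T$. These packages and $T$ itself are live in $\Gamma_m$, so they are peaks of $L$ by Claim A.1. They are also peaks of $V^*$, because $V^*=L+M$ on the supersets of $T$.

By Claim 3.1, $A$ evaluates all $s+1$ of these packages on $V^*$, and it evaluates $T$ before the others. But $T$ is not among the first $m+1$ evaluations of $A$. Therefore

$$num(A,V^*)\ \ge\ m+2+s\ >\ m+1+s\ =\ num(\text{ALGO–BU},V^*).\qquad ∎$$

### A.2 Unidirectional Complementarities

Let $G=$ UNI. The symbols $T_m$, $B_m$, $U_m$, and $\Gamma_m$ continue to refer to the run of ALGO–BU. Claim A.2 states that new projects enter one at a time, each appended to the best package.

**Claim A.2** *If $T_{m+1}\not\subseteq U_m$, then $U_m=\{1,\dots,k-1\}$ and $T_{m+1}=B_m\cup\{k\}$ for some $k$.*

pf: We use induction on $m$. The claim for earlier stages shows that $U_m=\{1,\dots,k-1\}$ for some $k\ge1$. Since $T_{m+1}$ contains a project numbered $k$ or higher, every nonempty subset of $U_m$ has already been considered.

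Let $P$ be a highest peak of $L$ above $B_m$. It lies in $U_m$ and is live in $\Gamma_m$, so it is one of $T_0,\dots,T_m$. It occurs no earlier than its subset $B_m$ and is worth at least as much, so the tie rule gives $P=B_m$. Thus $B_m$ is a peak of $L$. Adding $k$ always lowers $L$ by $c$, so $B_m\cup\{k\}$ is also a peak of $L$.

Hence $B_m\cup\{k\}$ is live in $\Gamma_m$ and is not among $T_0,\dots,T_m$, which implies that $index(T_{m+1})\le index(B_m\cup\{k\})$. The reverse inequality holds because $T_{m+1}$ contains $B_m$ and a project numbered $k$ or higher. ∎

Claim A.3 states that an idle evaluation accomplishes nothing.

**Claim A.3** *If $T=T_{m+1}$ is idle at stage $m$, then $U_{m+1}=U_m$, $\Gamma_{m+1}=\Gamma_m$, and $B_{m+1}=B_m$.*

pf: The first equality is immediate. Let $V\in\Gamma_m$. Since $1\notin T$, $V$ is additive on the subsets of $T$. Also $B_m\subset T$, since ALGO–BU is bottom–up and never repeats a package.

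Take $i\in T\setminus B_m$. By Claim A.2, the first evaluated package containing $i$ is $T_{j+1}=B_j\cup\{i\}$ for some $j<m$. This package lies in $T$, so $\beta_{V,\{i\}}=\vartheta(T_{j+1})-\vartheta(B_j)$. This number is independent of $V$. It is negative, since otherwise $i\in B_{j+1}\subseteq B_m$. It follows that

$$V(T)=\vartheta(B_m)+\sum_{i\in T\setminus B_m}\beta_{V,\{i\}}$$

is independent of $V$ and smaller than $\vartheta(B_m)$. ∎

**pf of Claim 4.4:** By Claim A.3, the run of ALGO–BU′ is the run of ALGO–BU with the idle evaluations deleted, and the two have the same best packages. Therefore ALGO–BU′ is optimizing and bottom–up.

*(i)* Let $A$ be optimizing, bottom–up, and not equivalent to ALGO–BU′. Choose $\vartheta\in$ UNI on which their runs differ, and let $\ell$ be the length of the longest common initial segment. As before, we may assume that ALGO–BU′ next evaluates some $T$ while $A$ does something else. Write $T=T_{m+1}$ in the run of ALGO–BU, and let $L$ be the reduction at stage $m$.

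*Case 1: $1\in T$.* Then $T$ and all its supersets are admissible for UNI. The proof of Claim 4.3 applies to $V^*=L+Mu_T$, with $\ell$ in place of $m$ when evaluations are counted.

*Case 2: $1\notin T$.* Since $T$ is not idle, Claim A.2 gives $U_m=\{1,\dots,k-1\}$ and $T=B_m\cup\{k\}$, where $k\ge2$. With $M$ large for $L$, put

$$V^*=L+Mu_{\{1,k\}}\in\Gamma_m .$$

On $V^*$, ALGO–BU′ makes the $\ell$ common evaluations, then evaluates $T$, and then evaluates some number $s$ of further packages. One of these is $\{1,\dots,k\}$, which comes after $T$, is a peak of $V^*$, and is never idle. By the index order, the package $T'$ evaluated directly after $T$ therefore satisfies $k\in T'\subseteq\{1,\dots,k\}$. It is not idle, so $1\in T'$.

Thus $T'$ becomes the best package, and all $s$ further packages contain $\{1,k\}$. They are live in $\Gamma_m$, so they are peaks of $L$ by Claim A.1, and hence peaks of $V^*$. They are admissible, so $A$ evaluates all of them on $V^*$ by Claim 3.1.

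Now apply $A$ to $L$. It begins with the $\ell$ common evaluations, none of which contains $k$, and its best package is then $B_m$. By Claim 3.1 with $K=\{k\}$, it later evaluates a first package $Z$ containing $k$. Since $A$ is bottom–up, $Z\supseteq B_m\cup\{k\}=T$. Since $T$ is a peak of $L$, Claim 3.1 gives $Z=T$.

The functions $L$ and $V^*$ agree on packages without $k$. So on $V^*$, too, the first package containing $k$ which $A$ evaluates is $T$. This happens at evaluation $\ell+2$ or later, and the $s$ further packages come after it. Therefore

$$num(A,V^*)\ \ge\ \ell+2+s\ >\ \ell+1+s\ =\ num(\text{ALGO–BU}',V^*).$$

*(ii)* If $n\le2$, no package is idle when it is considered. The two algorithms then coincide, and (i) applies. If $n\ge3$, the example in Section 4.2 shows that they are not equivalent. ALGO–BU′ is optimizing and bottom–up and never makes more evaluations than ALGO–BU, so ALGO–BU is not bottom–up efficient for UNI. ∎
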